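# To Talk Less or to Talk Less Often: Tight Bounds for Top-$k$ Error Feedback with Local Steps in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device in federated learning (FL) can save uplink energy by synchronizing only every $H$ steps, or by sending only a $1/\delta$ fraction of its coordinates and storing the rest as error. The known convergence bounds for the combined method charge for the two measures through the product $H\delta$. We determine when this is correct. We consider smooth non-convex losses with bounded, exactly computed gradients, at least three devices, a common sparsity, a tuned constant learning rate, and $H\ge2$ or $\delta\ge4$. The server may output any convex combination of its models. Reaching a small gradient norm $\epsilon$ then takes $\Theta(H\delta\epsilon^{-3})$ local steps in the worst case, so the product is tight for the actual Top-$k$ operator. If the Hessians are also Lipschitz, the number becomes $\Theta((H-1)\epsilon^{-3}+H\delta\epsilon^{-5/2})$. The improvement changes only the output rule. It rests on a general lemma showing that an arbitrary bounded error memory has only a second-order effect on a suitable average of the iterates. The improved upper bound extends to unequal sparsities and, with an additional noise term, to bounded stochastic gradients.

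## I. Introduction

Battery-powered devices in FL spend energy on computing updates and on transmitting them. Li et al. [1] balance these costs with an algorithm called FT-LSGD-DB. Each device takes $H$ local steps, adds its stored error to the resulting update, and uploads the $k_m=d/\delta_m$ largest coordinates. The parameters are then chosen to minimize an energy estimate derived from a convergence bound.

Such a controller depends on the accuracy of its bound. After $T$ local steps with learning rate $\eta$, the bound of [1] on the squared gradient norm has the form

$$
O\Big(\frac{\Delta}{\eta T}+\text{sampling noise}+(\eta H\delta_{\rm rms}LG)^2\Big). \tag{1}
$$

Here $\Delta$ is the initial gap, $L$ the smoothness constant, $G$ the gradient bound, and $\delta_{\rm rms}$ the root mean square of the sparsities. According to (1), talking less and talking less often are interchangeable. Yet the experiments in [1] suggest that $H$ affects convergence more than $\delta$ does. It is therefore natural to ask whether the product comes from the algorithm or from its analysis.

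The answer depends on the regularity of the losses. Local steps change which gradients are computed, whereas error feedback only postpones their delivery. Postponement displaces the model by a distance of order $A=\eta H\delta G$, for which (1) charges $LA$ in gradient norm. If the Hessian is $Q$-Lipschitz, we show that the correct charge is $\min\{LA,QA^2\}$. Our contributions are as follows.

- For bounded sample gradients and Lipschitz Hessians, we prove a convergence bound in which sparsification contributes $QA^2$ to the error floor. Training is unchanged, and the server outputs the average of a window of its models. The sparsities may be unequal and enter through their arithmetic mean.
- For every constant learning rate, every $H$, every common $\delta\ge4$ and at least three devices, we construct losses on which Top-$k$ never leaves a subspace where the gradient has a constant non-zero norm. The construction uses no noise and no adversarial tie-breaking.
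- In the exact-gradient setting of the abstract, we determine the worst-case round complexity up to absolute constants, with and without Lipschitz Hessians. With them, and for $H\ge2$, sparsity up to $L/\sqrt{Q\epsilon}$ costs only a constant factor in rounds.

Section II discusses earlier work. Section III states the algorithm and the bounds, and Section IV constructs the hard instances. Section V evaluates the consequences for compression control, and Section VI concludes.

## II. Related Work

The standard analysis of error feedback compares the model with an error-corrected virtual sequence [2], [3], following the perturbed iterate method [4]. Basu et al. [5] added local steps, and [1] allowed unequal sparsities and growing batches. On heterogeneous non-convex losses, this approach gives a compression term of order $\epsilon^{-3}$ in the iteration count; see the comparison in [6]. Thomsen et al. [7] give tight analyses for strongly convex losses over a class of contractive compressors. Huang et al. [8] prove a lower bound of order $\delta\epsilon^{-2}$ for zero-respecting methods with a worst-case compressor. Neither result determines the non-convex rate of error feedback with Top-$k$. Our bounds concern this particular algorithm. Methods with different updates, such as EF21 [9], attain $O(\delta\epsilon^{-2})$.

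Lipschitz Hessians have been used in several related ways. Fang et al. [10] obtain $\tilde O(\epsilon^{-7/2})$ for uncompressed SGD by averaging iterates that stay in a small ball. The comparison between an average gradient and the gradient at the average also appears in [11], and we use it too. Glasgow et al. [12] show that third-order smoothness reduces the noise-induced bias of local SGD. Avdiukhin and Yaroslavtsev [13] use it to escape saddle points under compression. Orvieto et al. [14] identify a second-order effect of independent, centered perturbations of the iterates. A Top-$k$ memory is neither independent nor centered. We handle it with a window of variable length, chosen by the Whitney and Vitali covering techniques of real analysis.

Client drift is a known obstruction for local steps [15], and our example in Section IV-B adapts that idea. The new ingredients are the averaging lemma in the Appendix and the Top-$k$ construction in Section IV-A.

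## III. Federated Learning with Compression

### A. Algorithm and Output Rule

There are $M$ devices and an objective $F=\frac1M\sum_m f_m$ on $\mathbb R^d$. The operator ${\rm Top}_k$ keeps the $k$ coordinates of largest magnitude and sets the others to zero. Our results hold whether ties are broken arbitrarily or all kept.

Training starts from $w_0=0$ with memories $e_{m,0}=0$ and lasts $K=T/H$ rounds. In round $j$, device $m$ takes $H$ mini-batch gradient steps from $w_{j-1}$ with learning rate $\eta$. Let $v_{m,j}$ be its starting point minus its final point. Then

$$
\begin{aligned}
g_{m,j}&={\rm Top}_{k_m}(e_{m,j-1}+v_{m,j}),\\
e_{m,j}&=e_{m,j-1}+v_{m,j}-g_{m,j},\\
w_j&=w_{j-1}-\frac1M\sum_m g_{m,j}.
\end{aligned}\tag{2}
$$

This is FT-LSGD-DB, with gradients evaluated at the local iterates as in the proof in [1]. We measure stationarity by $\nabla F$ and read (1) in that sense. (The appendix of [1] writes the local gradients, which need not vanish for heterogeneous data.) The batch sizes may follow any deterministic schedule with minimum at least $b_0$, including the geometric schedule of [1].

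Put $\gamma=\eta H$. For $0\le i<j\le K$, define

$$
\bar w_{ij}=\frac1{j-i}\sum_{l=i}^{j-1}w_l,\qquad
V_{ij}=\frac1{j-i}\sum_{l=i}^{j-1}\|w_l-\bar w_{ij}\|^2 .
$$

Given parameters $E$ and $Q$, the server outputs the average $\bar w=\bar w_{ij}$ of a window that minimizes

$$
\chi_{ij}=\frac{\|w_j-w_i\|+E}{\gamma(j-i)}+\frac Q2V_{ij}. \tag{3}
$$

This rule uses only the global models, so it costs the devices no energy.

### B. Convergence Analysis and Discussion

**Assumption 1 (Smoothness).** Each $\nabla f_m$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Bounded gradients).** Samples are drawn independently. Each sample gradient of device $m$ is unbiased, has norm at most $G$, and lies within $\sigma$ of $\nabla f_m$.

**Assumption 3 (Lipschitz Hessians).** Each $\nabla^2f_m$ is $Q$-Lipschitz in operator norm. The value $Q=\infty$ means that this assumption is dropped.

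Assumption 2 is the pointwise version of the moment bounds in [1]. Our hard instances have $\sigma=0$ and satisfy both versions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Let

$$
\delta_m=\frac d{k_m},\qquad \delta=\frac1M\sum_m\delta_m,\qquad A=\eta H\delta G .
$$

**Theorem 1.** *Let Assumptions 1–3 hold with $0<Q<\infty$, and let $0<p<1$. Set*

$$
N=\Big(\frac{2\eta\sigma^2\ln(2K^2/p)}{QMb_0}\Big)^{1/3},\qquad E=4A+N .
$$

*For all $\eta$, $H$ and $k_1,\dots,k_M$, the output selected by (3) satisfies, with probability at least $1-p$,*

$$
\|\nabla F(\bar w)\|\lesssim\sqrt{\frac{\Delta+GE}{\eta T}}+\eta(H-1)LG+QA^2+QN^2. \tag{4}
$$

*Proof.* See the Appendix. ∎

For the converse, fix $M,d,k,\eta,H,T$, and let all devices use the same $k$. Define

$$
{\sf Err}=\sup\ \min_{w\in{\rm conv}\{w_0,\dots,w_K\}}\|\nabla F(w)\|,
$$

where the supremum is over all losses satisfying Assumptions 1–3 with $\sigma=0$. Thus the server is credited with the best convex combination in hindsight.

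We assume $L^2\le2QG$. This loses no generality, since Landau's inequality $\|g'\|_\infty^2\le2\|g\|_\infty\|g''\|_\infty$ on $\mathbb R$, applied to directional derivatives, shows that each $f_m$ is $\sqrt{2QG}$-smooth. Put

$$
\varphi(r)=\min\{G,Lr,Qr^2\},\qquad R=\Delta/G,\qquad \epsilon_0=\varphi(R),
$$

$$
\Psi=\sqrt{\frac{\Delta}{\eta T}}+\eta(H-1)LG+\min\{LA,QA^2\}. \tag{5}
$$

**Theorem 2.** *Let $M\ge3$, $0<Q\le\infty$ and $L^2\le2QG$. Let the sparsity $\delta$ be common to all devices, and suppose that $H\ge2$ or $\delta\ge4$. Then, for every $\eta>0$ and every $K\ge1$,*

$$
{\sf Err}\gtrsim\min\{\Psi,\epsilon_0\}.
$$

*If $\Psi\le\epsilon_0$, then ${\sf Err}\asymp\Psi$.*

*Proof.* See Section IV. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\epsilon\le c\,\epsilon_0$ for a sufficiently small absolute constant $c$. The least number of rounds for which some constant learning rate gives ${\sf Err}\le\epsilon$ is*

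$$
K(\delta,H)\asymp\frac{\Delta G}{\epsilon^2}\left(\frac{H-1}{H}\cdot\frac L\epsilon+\delta\min\Big\{\frac L\epsilon,\sqrt{\frac Q\epsilon}\Big\}\right). \tag{6}
$$

*Proof.* By Theorem 2, the condition $\Psi\lesssim\epsilon$ is both necessary and sufficient, with different absolute constants. The first term of (5) requires $K\gtrsim\Delta/(\gamma\epsilon^2)$. The other two require $1/(\gamma G)$ to be at least a constant times the parenthesis in (6). Taking the largest admissible $\gamma$ gives (6). Its right side is at least $G^2/\epsilon^2\ge1$, so rounding affects only the constant. ∎

For $Q=\infty$, (6) gives $T=HK\asymp H\delta LG\Delta/\epsilon^3$. This is what (1) gives without noise after tuning $\eta$, so the compression term of [1] is tight for equal sparsities under the assumptions of [1]. For fixed $L,G,\Delta$, fixed finite $Q$ and small $\epsilon$, (6) gives instead

$$
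T=\Theta\big((H-1)\epsilon^{-3}+H\delta\epsilon^{-5/2}\big). \tag{7}
$$

## IV. Limits of Compression: Hard Instances and Matching Bounds

We use one instance for each term of (5). Form three groups of $\lfloor M/3\rfloor$ devices, and let $\mu=\lfloor M/3\rfloor/M\in[1/5,1/3]$. Any device whose loss is not specified has loss zero.

### A. The Cost of Sparsification

The first two groups will make one linear function $u$ of the model oscillate with amplitude of order $A$. As $u$ moves, the gradient of $F$ rotates in a separate plane. It cancels itself in the error memory before it is ever uploaded.

**Lemma 1.** *Let $M\ge3$ and $\delta=d/k\ge4$. For all $\eta$ and $H$, there are losses satisfying Assumptions 1–3 with $\sigma=0$ such that*

$$
\|\nabla F(w)\|\gtrsim\min\{LA,QA^2,\epsilon_0\}
\quad\text{for every }w\in{\rm span}\{w_0,w_1,\dots\}.
$$

*Proof.* *1) Losses.* Let $n=\lfloor\delta/4\rfloor$. Choose $4n$ disjoint blocks of $k$ coordinates, and let $\mathbf 1_i$ be the indicator of block $i$ divided by $\sqrt k$. With $c_*=G/(4\sqrt n)$, choose

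$$
\Big(1+\frac1{2n}\Big)c_*\ge c_1>c_2>\dots>c_{2n}\ge c_* .
$$

Define

$$
r_1=\sum_{i=1}^{n}c_i\mathbf 1_i,\qquad r_2=\sum_{i=n+1}^{2n}c_i\mathbf 1_i,
$$

$$
a_0=\frac1{\sqrt n}\sum_{i=1}^n\frac{c_*}{c_i}\mathbf 1_i,\qquad
a_1=\frac1{\sqrt n}\sum_{i=2n+1}^{3n}\mathbf 1_i,\qquad
a_2=\frac1{\sqrt n}\sum_{i=3n+1}^{4n}\mathbf 1_i .
$$

Write $u(w)=\langle a_0,w\rangle$ and $s(w)=(\langle a_1,w\rangle,\langle a_2,w\rangle)$. The linear map $w\mapsto(u,s)$ has norm at most one. Let

$$
q(u)=(\cos u,\sin u),\qquad \Phi(u,s)=\frac{\langle s,q(u)\rangle}{\sqrt{1+\|s\|^2}} .
$$

We have $|\Phi|\le1$, and the first three derivatives of $\Phi$ are bounded in operator norm by an absolute constant $C_0\ge1$. For a frequency $\omega\ge1/R$ to be chosen below, set

$$
\alpha=\frac{\varphi(1/\omega)}{20C_0},\qquad
\psi(w)=\frac\alpha\omega\,\Phi\big(\omega u(w),\omega s(w)\big).
$$

The three groups receive, respectively, the losses

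$$
\langle r_1+r_2,w\rangle,\qquad -\langle r_1,w\rangle,\qquad -\langle r_2,w\rangle+\psi(w).
$$

The linear parts have gradient norm below $0.6G$. The first three derivatives of $\psi$ are bounded by $G/20$, $L/20$ and $Q/20$. Moreover, $F=\mu\psi$ has initial gap at most $\alpha/\omega\le GR=\Delta$. The assumptions therefore hold, and

$$
\|\nabla F(w)\|=\mu\alpha\quad\text{whenever }s(w)=0. \tag{8}
$$

We will show that $s(w_j)=0$ for every $j$.

*2) Local steps.* For real $t$,

$$
\partial_u\Phi(u,tq(u))=0,\qquad \nabla_s\Phi(u,tq(u))=(1+t^2)^{-3/2}q(u).
$$

The vector $r_2$ is orthogonal to $a_0,a_1,a_2$. Hence a device of group 3 that starts at $s=0$ keeps $u$ fixed and moves $s$ along the line spanned by $q(\omega u)$. Its update after $H$ steps is exactly

$$
v=-\gamma r_2+\kappa\big(\cos(\omega u)\,a_1+\sin(\omega u)\,a_2\big), \tag{9}
$$

where $0<\kappa\le\gamma\alpha$ and $\kappa$ does not depend on $u$.

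*3) The upload pattern.* First omit the second term of (9). Each device then accumulates constant updates on $P$ blocks, where $P=2n$ for group 1 and $P=n$ for the other groups. We claim that it uploads these blocks cyclically in increasing order.

Call the number of rounds accumulated in a block its age. If the claim holds before round $j$, the block due in round $j$ has age $t=\min\{j,P\}$. Any other block of the same age has a smaller rate $c_i$. Any younger block has smaller entries too, because $(t-1)(1+\frac1{2n})<t$. Thus the $k$ entries of the due block strictly exceed all others in magnitude, which proves the claim. These entries have magnitude at least

$$
\frac{\gamma G\min\{j,n\}}{4\sqrt{nk}}. \tag{10}
$$

Put $h=\mu\gamma G/4$, and note that $\langle a_0,c_i\mathbf 1_i\rangle=G/(4n)$ for $i\le n$. After round $2n$, group 2 increases $u$ by $h$ in every round. Group 1 decreases $u$ by $2h$ in the first $n$ rounds of each period of length $2n$, and leaves it unchanged in the others. Group 3 does not affect $u$. Thus, starting from $u_*=u(w_{2n})$, the values of $u$ repeat the list

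$$
u_*,\ u_*-h,\ \dots,\ u_*-nh,\ \dots,\ u_*-h, \tag{11}
$$

which has $2n$ entries.

*4) Cancellation.* With $\zeta=e^{-\mathrm i\omega h}$, the sum of $e^{\mathrm i\omega u}$ over (11) is

$$
e^{\mathrm i\omega u_*}(1+\zeta)(1+\zeta+\dots+\zeta^{n-1}).
$$

Let $n'=\max\{n,2\}$. The sum vanishes if $\omega=2\pi l/(n'h)$ for a positive integer $l$ not divisible by $n'$. Choose the smallest such $\omega$ that is at least $1/R$. Then $\omega\le1/R+4\pi/(n'h)$. Since $n'h\asymp A$,

$$
1/\omega\gtrsim\min\{R,A\}. \tag{12}
$$

*5) Restoring the omitted term.* Suppose that the actual uploads follow the pattern of step 3 before round $j$. By (9), the vector compressed by group 3 in round $j$ has components $\kappa\sum_{l<j}q(\omega u(w_l))$ along $(a_1,a_2)$. Only the first $2n$ terms and one incomplete period contribute to this sum. Its norm is therefore at most $\gamma\alpha\min\{j,4n\}$.

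The corresponding coordinates have magnitude at most $4\gamma\alpha\min\{j,n\}/\sqrt{nk}$. This is strictly below (10), because $\alpha\le G/20$. So round $j$ follows the pattern as well.

By induction, $s(w_j)=0$ for all $j$. Equations (8) and (12) complete the proof. ∎

### B. The Cost of Local Steps

**Lemma 2.** *If $M\ge3$, $H\ge2$ and $L^2\le2QG$, then ${\sf Err}\gtrsim\min\{\eta(H-1)LG,\epsilon_0\}$ for every $k$.*

*Proof.* All losses will depend on one coordinate $x$, so Top-$k$ discards nothing. Give group 1 a loss with derivative $G/2+\alpha\tanh(x/\ell)$, where $0<\alpha\le G/4$. Its second and third derivatives are bounded by $\alpha/\ell$ and $\alpha/\ell^2$. Its local iterates from zero satisfy

$$
-t\eta G/2\le x^{(t)}\le-t\eta G/4 .
$$

Set $\xi=\frac\alpha H\sum_{t=0}^{H-1}\tanh(|x^{(t)}|/\ell)$, and give group 2 the linear loss with slope $-(G/2-\xi)$. The two updates cancel, so $w_j=0$ for all $j$. On the other hand,

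$$
F'(x)=\mu\big(\xi+\alpha\tanh(x/\ell)\big),\qquad F'(0)=\mu\xi .
$$

Let $r=\eta(H-1)G$. At least half of the indices $t$ are at least $(H-1)/2$, so $\xi\ge\frac\alpha2\tanh(r/(8\ell))$.

If $r\le R$, take $\alpha=G/4$ and $\ell=G/L$. The derivative bounds hold, and $\xi\gtrsim\min\{G,Lr\}$. The minimizer of $F$ lies in $[-r,0]$, so the gap is at most $Gr\le\Delta$.

If $r>R$, take $\alpha=\epsilon_0/4$ and $\ell=R$. The derivative bounds again hold, and $\xi\gtrsim\epsilon_0$. Since $\xi<\alpha$, the gap is at most $\int_0^\infty\alpha(1-\tanh(x/\ell))\,dx\le\alpha R\le\Delta$. ∎

### C. Proof of Theorem 2

*Lower bound.* Let $\alpha=\min\{\sqrt{\Delta/(\eta T)},\epsilon_0\}$, and give every device the loss $\Delta\sin(\alpha x/\Delta)$ in one coordinate $x$. Its first three derivatives are bounded by $\alpha\le G$, $\alpha^2/\Delta\le L$ and $\alpha^3/\Delta^2\le Q$. Every model satisfies $|x|\le\alpha\eta T\le\Delta/\alpha$. The gradient norm on their convex hull is therefore at least $\alpha\cos1$. This handles the first term of (5).

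Lemma 2 handles the second term, which is zero when $H=1$. Lemma 1 handles the third when $\delta\ge4$. If $\delta<4$, then $H\ge2$, and the third term is at most eight times the second. Taking the worst of the three instances proves the lower bound.

*Upper bound.* If $\Psi\le\epsilon_0$, then $A\le R$, so $GA\le\Delta$. For finite $Q$, Theorem 1 with $\sigma=0$ gives (5) with $QA^2$ as its last term. The standard estimate (23) in the Appendix gives (5) with $LA$ as its last term. Both outputs lie in the convex hull, so ${\sf Err}\lesssim\Psi$. ∎

### D. Further Smoothness and the Need for Averaging

A variant of Lemma 1 shows that, for $H=1$, bounds on higher derivatives cannot reduce the floor below order $A^2$. It also shows that a randomly chosen model, the kind of output used in [1], does not share the improvement.

**Corollary 2.** *Let $H=1$, $M\ge3$, $G=\Delta=1$, and let the common sparsity satisfy $\delta\ge4$ and $A=\eta\delta\le1$. There are noiseless losses, whose derivatives of each positive order are bounded by a constant depending only on that order, such that $\|\nabla F\|\gtrsim A^2$ on the span of the models and*

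$$
\lim_{K\to\infty}\Big(\frac1K\sum_{j<K}\|\nabla F(w_j)\|^2\Big)^{1/2}\gtrsim A .
$$

*Proof.* Let $\bar q$ be the mean of $q(u)$ over (11). In Lemma 1, replace $\psi$ by

$$
\alpha\,\frac{\langle s,q(u)-\bar q\rangle}{\sqrt{1+\|s\|^2}},
$$

where $\alpha$ is a small absolute constant. At $s=0$, its gradient has components $\alpha(q(u)-\bar q)$ along $(a_1,a_2)$ and no others. These vectors have norm at most $2\alpha$ and sum to zero over a period. Step 5 therefore again gives $s(w_j)=0$.

The list (11) has range $nh\le1$ and variance $h^2(n^2+2)/12\asymp A^2$. The map $q$ preserves distances up to an absolute factor on an interval of length one. Hence the mean of $\|q-\bar q\|^2$, which equals $1-\|\bar q\|^2$, is of order $A^2$. This proves the second claim. The first follows from $\|q(u)-\bar q\|\ge1-\|\bar q\|\gtrsim A^2$ for every $u$. ∎

## V. Performance Evaluation

The comparisons in this section are consequences of the theorems; we report no simulations. Throughout, $M\ge3$ and the sparsity is common to all devices.

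*Equal traffic.* Fix $L,Q,G,\Delta$, use exact gradients, and fix $Z=H\delta\ge4$. Each device then takes $T$ steps and uploads $Td/Z$ coordinates. For large $T/Z$, Theorem 2 gives the following values of ${\sf Err}^2$ after tuning $\eta$.

| Configuration | $Q=\infty$ | $Q<\infty$ |
|---|---|---|
| Local steps only, $H=Z$ | $\Theta((Z/T)^{2/3})$ | $\Theta((Z/T)^{2/3})$ |
| Top-$k$ only, $\delta=Z$ | $\Theta((Z/T)^{2/3})$ | $\Theta((Z/T)^{4/5})$ |

With Lipschitz Hessians, the two configurations have different convergence exponents, although they do the same work and upload the same number of coordinates.

*The learning rate of [1].* Now allow noise, take $\eta=\theta\sqrt{M/T}$, and fix $\theta,M,L,Q,G,\Delta,\sigma,b_0,p$. The compression term of (1) is compatible with a gradient norm of $O(T^{-1/4})$ when $H\delta=O(T^{1/4})$. By Theorem 2, this condition is necessary if $Q=\infty$. For finite $Q$, the same rate can be guaranteed for a convex combination of the models if and only if

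$$
H=O(T^{1/4})\qquad\text{and}\qquad H\delta=O(T^{3/8}).
$$

Sufficiency follows from (4), since $QN^2=O(T^{-1/3}\ln^{2/3}T)$. Necessity follows from Theorem 2. The number of uploaded coordinates can thus be reduced by a further factor of order $T^{1/8}$, and by no more.

*Choosing the sparsity.* In the setting of Corollary 1, fix $H\ge2$ and suppose that $\delta_*=L/\sqrt{Q\epsilon}$ lies in $[1,d]$. Then (6) becomes

$$
K\asymp\frac{LG\Delta}{\epsilon^3}\Big(1+\frac{\delta}{\delta_*}\Big).
$$

Below $\delta_*$, sparsifying reduces the traffic $Kd/\delta$ while the work $KH$ stays within a constant factor. Above $\delta_*$, the traffic stays within a constant factor and the work grows linearly. The choice $\delta\asymp\delta_*$ therefore minimizes both up to constants.

## VI. Conclusion

For smooth losses with bounded gradients, the product $H\delta$ in the analysis of FT-LSGD-DB is attained by the actual Top-$k$ operator. With Lipschitz Hessians, averaging makes the error of sparsification second order, while the error of local steps remains first order. The matching bounds assume exact gradients, a constant learning rate, at least three devices and equal sparsities, with $H\ge2$ or $\delta\ge4$. We have not shown that the noise term in (4) is tight, or that the arithmetic mean is optimal for every unequal sparsity profile.

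## Appendix

### A. Proof of Theorem 1

The main step is a deterministic lemma that does not refer to compression.

**Lemma 3 (Second-order perturbed iterates).** *Let $F$ have a $Q$-Lipschitz Hessian, with $\|\nabla F\|\le G$ and $F(w_0)-\inf F\le\Delta$. Let $\gamma>0$, $E\ge\gamma G$ and $\beta\ge0$. Suppose that, for all $0\le i<j\le K$,*

$$
\Big\|w_j-w_i+\gamma\sum_{l=i}^{j-1}\nabla F(w_l)\Big\|\le E+\beta\gamma(j-i). \tag{13}
$$

*Then the output selected by (3) satisfies*

$$
\|\nabla F(\bar w)\|\lesssim U:=\sqrt{\frac{\Delta+GE}{\gamma K}}+QE^2+\beta .
$$

*Proof.* If a distribution of points has mean $z$ and variance $V$, Taylor expansion of $\nabla F$ at $z$ gives

$$
\|\text{mean gradient}-\nabla F(z)\|\le QV/2. \tag{14}
$$

Hence $\|\nabla F(\bar w_{ij})\|\le\chi_{ij}+\beta$. It suffices to show that either $G\lesssim U$ or some window has $\chi_{ij}\lesssim U$.

Put $S=\gamma K$. We may assume $U\le G$. Then $\beta\le G$ and $E\le GS$, so $E/S\le\sqrt{GE/S}\le U$.

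Define $x(t)=w_{\lfloor t/\gamma\rfloor}$ on $[0,S]$. Rounding both endpoints of an interval down to multiples of $\gamma$ changes the integral of $\nabla F(x)$ by at most $2\gamma G$, and increases the length by at most $\gamma$. Thus (13) gives

$$
\Big\|x(t_2)-x(t_1)+\int_{t_1}^{t_2}\nabla F(x(t))\,dt\Big\|\le4E+\beta(t_2-t_1), \tag{15}
$$

$$
\|x(t_2)-x(t_1)\|\le4E+2G(t_2-t_1). \tag{16}
$$

*1) A slowly varying window length.* Set $B=100E$ and $\ell_0=B/(4G)$. Call a pair $(s,\ell)\in[0,S/2]\times(0,S/2]$ *wide* if the variance of $x$ over $[s,s+\ell]$ is at least $B^2$. By (16), every wide pair has $\ell\ge\ell_0$.

Let $\mathcal W$ consist of the wide pairs and the extra pair $(0,\ell_0)$. This set is compact, because the variance is continuous in $(s,\ell)$. Define

$$
\tau(t)=\min\Big\{\frac S2,\ \min_{(s,\ell)\in\mathcal W}\Big(\ell+\frac{|t-s|}8\Big)\Big\}.
$$

The function $\tau$ is $\frac18$-Lipschitz and bounded away from zero, and $\tau(0)\le\ell_0$. For $t\in[0,S/2]$, no pair $(t,\ell)$ with $\ell<\tau(t)$ is wide. By continuity,

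$$
\text{the variance of $x$ over $[t,t+\ell]$ is at most $B^2$ for }0<\ell\le\tau(t). \tag{17}
$$

Introduce the finite quantities

$$
D(t)=\int_0^1\|x(t+\lambda\tau(t))-x(t)\|^2d\lambda,\qquad
I=\int_0^{S/2}\frac{D}{\tau^2}\,dt,\qquad
J=\int_0^{S/2}\frac{dt}{\tau^2}.
$$

We will bound each of $I$ and $J$ in terms of the other.

*2) Short windows imply movement.* Call $(s,\ell)\in\mathcal W$ *tight* if $\tau(s)=\ell$. If $\tau(t)<S/2$, any pair attaining the minimum in $\tau(t)$ is tight, by the Lipschitz property.

Repeatedly select a shortest tight interval $[s,s+\ell]$ whose interior is disjoint from the interiors of those already selected. Compactness permits each choice, and $\ell\ge\ell_0$ makes the process finite. Denote the selected pairs by $(s_n,\ell_n)$.

Every tight interval $[s,s+\ell]$ overlaps a selected one with $\ell_n\le\ell$, and then $|s-s_n|\le\ell$. So whenever $\tau(t)<S/2$, some $n$ satisfies $\ell_n+|t-s_n|/8\le\frac98\tau(t)$. Since $\int_{\mathbb R}(\ell+|t|/8)^{-2}dt=16/\ell$, it follows that

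$$
J\le\frac2S+21\sum_n\frac1{\ell_n}. \tag{18}
$$

Consider a selected pair $(s,\ell)$ that is wide and has $s+\ell\le S/2$. For $t\in[s,s+\ell]$, we have $s+\ell-t\le\tau(t)\le9\ell/8$. Therefore

$$
\int_s^{s+\ell}\frac D{\tau^2}\,dt
\ge\Big(\frac8{9\ell}\Big)^3\iint_{s<t<t'<s+\ell}\|x(t')-x(t)\|^2\,dt\,dt'
\ge\frac{B^2}{2\ell},
$$

because the double integral is $\ell^2$ times the variance.

At most two selected pairs are not of this kind: the extra pair, and one interval extending beyond $S/2$. Each has $1/\ell\le4G/B$. Summing over the disjoint intervals and using (18) gives

$$
B^2J\le\frac{2B^2}S+42I+168GB. \tag{19}
$$

*3) Movement implies descent.* Fix $\lambda\in(0,1]$. For $t\in[0,S/2]$, write

$$
\ell(t)=\lambda\tau(t),\qquad z(t)=\frac1\ell\int_t^{t+\ell}x(t')\,dt',\qquad v(t)=x(t+\ell)-x(t).
$$

The curve $z$ is Lipschitz, and $t+\ell(t)$ is strictly increasing. For almost every $t$,

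$$
\ell\dot z=v+r,\qquad r=\dot\ell\,\big(x(t+\ell)-z\big).
$$

Jensen's inequality gives $\|z-x(t)\|^2\le D/\lambda$. Since $|\dot\ell|\le\lambda/8$, we obtain $\|r\|^2\le(\|v\|^2+D)/32$.

Put $\beta'=\beta+QB^2$. By (14), (15) and (17),

$$
\ell\,\nabla F(z)=-v+r',\qquad \|r'\|\le4E+\tau\beta' .
$$

Young's inequality now yields

$$
\begin{aligned}
\lambda^2\tau^2\frac{d}{dt}F(z)&=\langle-v+r',v+r\rangle\\
&\le-\tfrac12\|v\|^2+\tfrac32\|r\|^2+\tfrac32\|r'\|^2\\
&\le-\tfrac{29}{64}\|v\|^2+\tfrac3{64}D+48E^2+3\tau^2\beta'^2 .
\end{aligned}
$$

By (16) and $\tau(0)\le\ell_0$, we have $\|z(0)-w_0\|\le B$. Hence $F(z(0))-F(z(S/2))\le\Delta+GB$.

Divide the differential inequality by $\tau^2$, and integrate over $t\in[0,S/2]$ and $\lambda\in(0,1]$. Since $\int_0^1\|v\|^2d\lambda=D$, this gives

$$
\tfrac{13}{32}I\le\tfrac13(\Delta+GB)+48E^2J+\tfrac32S\beta'^2 .
$$

In particular,

$$
I\le\Delta+GB+120E^2J+4S\beta'^2. \tag{20}
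$$

*4) Selecting a window.* Substitute (20) into (19). The coefficient of $E^2J$ is $10^4$ on the left and $5040$ on the right. All remaining terms are at most an absolute constant times $SU^2$. Thus $E^2J\lesssim SU^2$, and (20) then gives $I\lesssim SU^2$.

Consequently, some $t$ satisfies $(D(t)+E^2)/\tau(t)^2\lesssim U^2$. For this $t$, some $\lambda\in[1/2,1]$ satisfies $\|v\|^2\le2D(t)$. With $\ell=\lambda\tau(t)$, we obtain

$$
\frac{\|x(t+\ell)-x(t)\|+E}{\ell}\lesssim U .
$$

If $\ell<4\gamma$, then $G\le E/\gamma\lesssim U$, and we are done. Otherwise, take $i=\lceil t/\gamma\rceil$ and $j=\lfloor(t+\ell)/\gamma\rfloor$. Then $\gamma(j-i)\ge\ell/2$, so (17) gives $V_{ij}\le2B^2$. Also $w_j=x(t+\ell)$, and $\|w_i-x(t)\|\le6E$ by (16). Hence $\chi_{ij}\lesssim U$. ∎

It remains to verify (13) for the algorithm. We have $\|v_{m,j}\|\le\gamma G$ and

$$
\|x-{\rm Top}_{k_m}(x)\|\le\sqrt{1-1/\delta_m}\,\|x\|\le\Big(1-\frac1{2\delta_m}\Big)\|x\|.
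$$

Induction gives $\|e_{m,j}\|\le(2\delta_m-1)\gamma G$, a pointwise form of the memory bound in [1], [5]. Let $\bar e_j$ and $\bar v_j$ denote averages over the devices. By the triangle inequality and (2),

$$
\|\bar e_j\|\le2A-\gamma G,\qquad w_j-\bar e_j=w_{j-1}-\bar e_{j-1}-\bar v_j. \tag{21}
$$

After $t$ local steps, a device is within $t\eta G$ of $w_{j-1}$. Therefore

$$
\|\bar v_j-\gamma\nabla F(w_{j-1})-\xi_j\|\le\gamma\beta_0,\qquad \beta_0=\tfrac12\eta(H-1)LG, \tag{22}
$$

where $\xi_j$ is the total sampling error in $\bar v_j$.

We use the following inequality of Pinelis [16, Theorem 3.5]. If martingale differences in a Hilbert space have norms bounded by constants $c_l$, then their sum has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum_l c_l^2))$.

A step with batch size $b$ contributes $Mb$ such differences, each of norm at most $\eta\sigma/(Mb)$. Over rounds $i+1,\dots,j$, the squared bounds sum to at most $\eta\sigma^2\gamma(j-i)/(Mb_0)$. There are at most $K^2$ windows. By a union bound, with probability at least $1-p$, all of them satisfy

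$$
\Big\|\sum_{l=i+1}^j\xi_l\Big\|\le\sqrt{QN^3\gamma(j-i)}\le N+QN^2\gamma(j-i).
$$

Together with (21) and (22), this proves (13) with $E=4A+N$ and $\beta=\beta_0+QN^2$. Since $E\ge\gamma G$ and $\gamma K=\eta T$, Lemma 3 gives (4). ∎

### B. The First-Order Estimate

For completeness, we include the usual virtual-sequence argument [2]–[5] for $\sigma=0$. Let $y(t)$ interpolate the values $y(j\gamma)=w_j-\bar e_j$ linearly. During round $j$, (21) and (22) give

$$
\|y-w_{j-1}\|\le2A,\qquad \|\dot y+\nabla F(y)\|\le2LA+\beta_0\le3LA .
$$

Thus $\frac d{dt}F(y)\le-\frac12\|\nabla F(y)\|^2+\frac92L^2A^2$. Integrating over $[0,\eta T]$ and returning from $y$ to $w_{j-1}$ gives

$$
\min_j\|\nabla F(w_j)\|\le\sqrt{\frac{2\Delta}{\eta T}}+5LA. \tag{23}
$$

## References

[1] L. Li, D. Shi, R. Hou, H. Li, M. Pan, and Z. Han, "To talk or to work: Flexible communication compression for energy efficient federated learning over heterogeneous mobile edge devices," arXiv:2012.11804, 2020.

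[2] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," NeurIPS, 2018.

[3] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

[4] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.

[5] D. Basu, D. Data, C. Karakus, and S. Diggavi, "Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations," arXiv:1906.02367, 2019.

[6] P. Richtárik, E. Gasanov, and K. Burlachenko, "Error feedback shines when features are rare," arXiv:2305.15264, 2023.

[7] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "Tight analyses of first-order methods with error feedback," arXiv:2506.05271, 2025; and "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

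[8] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," NeurIPS, 2022.

[9] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," NeurIPS, 2021.

[10] C. Fang, Z. Lin, and T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," COLT, 2019.

[11] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," ICML, 2023.

[12] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

[13] D. Avdiukhin and G. Yaroslavtsev, "Escaping saddle points with compressed SGD," NeurIPS, 2021.

[14] A. Orvieto, H. Kersting, F. Proske, F. Bach, and A. Lucchi, "Anticorrelated noise injection for improved generalization," ICML, 2022.

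[15] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[16] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, no. 4, 1994.
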